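# Local Private Information Retrieval on Multigraphs: The Capacity of Complete Multigraphs and the Role of Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local private information retrieval (PIR), the desired index is hidden only from the servers that store the desired message. We study this problem when every pair of adjacent servers in a graph shares $r$ messages. Let $\kappa=2-2^{1-r}$ and $\varphi(x)=\min_{t\in\mathbb N}(x/t+t-1)$. We prove that the capacity of the complete multigraph on $N\ge2$ servers is exactly $1/\varphi(\kappa(N-1))$, for every $r$. For $r\ge 2$ and $N\ge3$, this exceeds the best known rate, by a factor that tends to $\sqrt\kappa$ as $N$ grows. More generally, the capacity of every $d$-regular graph lies between $1/(\kappa\varphi(d))$ and $1/\varphi(\kappa d)$. Graphs with a suitable fractional clique decomposition attain the upper bound, and cycles of length at least four attain the lower bound. We also find the limiting capacity, as $r\to\infty$, of every triangle-free graph, and we determine the capacity within an absolute constant factor for every graph and every $r$. The converses cover nonlinear schemes.

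## I. Introduction

A PIR scheme [3] lets a user fetch a message without telling any single server which one it is. Sun and Jafar [4] found the capacity under full replication. For two servers and $r$ messages it is $1/\kappa$, where $\kappa=2-2^{1-r}$. Later work considered partial replication described by graphs and multigraphs [5]–[8].

Meel, Nomeir and Ulukus [1] introduced *local* PIR, which requires privacy only at the servers holding the desired message. Their theorem for edge-transitive graphs [1, Thm. 2] gives the rate $1/\varphi(d)$ when all degrees equal $d$. They also found the capacities of stars, cycles and paths of odd order. Their extended paper [2] treats $r$-multigraphs. It gives two schemes whose rates are the corresponding simple-graph rates divided by $\kappa$, and upper bounds for cyclic and path multigraphs. It leaves open the capacity of complete graphs and of most multigraphs.

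We extend [1, Thm. 2] to multigraphs and, for a class containing all complete graphs, turn it into a capacity formula. The formula shows that dividing the simple-graph rate by $\kappa$ is not optimal. A common neighbor of the two storing servers can cancel the interference in both of their answers with a single symbol. For large $r$ and $d$, the optimal download per message symbol is about $2\sqrt{2d}$ on the complete graph. On a triangle-free $d$-regular graph, its limit as $r\to\infty$ is about $4\sqrt d$.

Our schemes combine the $t$-sums of [1], the two-server queries of [3], and the empty answer to a zero query, as in [9]. The converses use the recursion of [4] and the copy method of Zhang and Yeung [10]. Tian [12] used a conditional-copy argument to extend to nonlinear codes the exact-repair tradeoff proved for linear codes in [11]. Our Lemma 1 should be viewed as a variant of that technique. The step specific to this paper is Lemma 4, which couples the copies made at two servers so that the recursion of [4] applies in every round of copying.

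## II. Problem Formulation

Let $G=([N],E)$ be a simple graph with no isolated vertex. Vertex $v$ has neighborhood $\mathcal N(v)$ and degree $d_v$. In the $r$-multigraph $G^{(r)}$, each edge $e=uv$ carries a *bundle* $W_e=(W_{e,1},\dots,W_{e,r})$, stored at servers $u$ and $v$. The $r|E|$ messages are independent and uniform on $\mathbb F_q^L$. We write $W_{e,J}=(W_{e,j})_{j\in J}$, and $W_{-e}$ for all bundles other than $W_e$.

To retrieve $W_\theta$, where $\theta=(e,j)$, the user sends a query $Q_v^{[\theta]}$ to each server $v$. The collection $\mathcal Q$ of all queries is independent of the messages. Server $v$ returns $A_v^{[\theta]}$, a fixed function of its query and its stored bundles. There are two requirements.

- **Local privacy:** the law of $Q_v^{[\theta]}$ is the same for all $\theta$ stored at $v$.
- **Decodability:** $H(W_\theta\mid A^{[\theta]}_{[N]},\mathcal Q)=0$.

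With $D_\theta=\sum_vH(A_v^{[\theta]})$ in $q$-ary units, the rate is

$$R=\frac{|E|}{T},\qquad T=\frac1{rL}\sum_\theta D_\theta .$$

The capacity $C(G^{(r)})$ is the supremum of $R$ over all schemes and all $L$. For $r=1$ this is the model of [1].

Throughout, for $x\ge1$,

$$\varphi(x)=\min_{t\in\{1,2,\dots\}}\Big(\frac xt+t-1\Big).$$

The integer $t$ is a minimizer exactly when $t(t-1)\le x\le t(t+1)$. The function $\varphi$ is increasing, and $\sqrt x\le2\sqrt x-1\le\varphi(x)\le2\sqrt x$.

## III. Motivating Examples

**Example 1 (Triangle, $r=2$).** Let the edges $12$, $13$ and $23$ carry $(a_1,a_2)$, $(b_1,b_2)$ and $(c_1,c_2)$, and let $L=4$. The table retrieves $a_1$. Its rows are assigned to the four symbol positions at random.

| server 1 | server 2 | server 3 |
|---|---|---|
| – | $a_1+c_1$ | $c_1$ |
| $a_1+b_1$ | – | $b_1$ |
| $a_2+b_2$ | $a_1+a_2+c_1+c_2$ | $b_2-c_1-c_2$ |
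| $a_1+a_2+b_1+b_2$ | $a_2+c_2$ | $b_1+b_2-c_2$ |

Servers 1 and 2 each see all four coefficient patterns, whichever of their messages is wanted. The rate is $2/5$, whereas dividing the simple-graph capacity by $\kappa$ gives $1/3$.

**Example 2 (Four-cycle, $r=2$).** Now the second copies of $b$ and $c$ are at different servers. Each of the last two rows needs one more symbol, and the rate drops to $1/3$. Theorems 1 and 3 show that both examples are optimal.

## IV. Main Results

**Definition 1.** A *fractional $\mathbf K_{t+1}$-decomposition* of $G$ assigns weights $\mu_S\ge0$ to the cliques $S$ with $t+1$ vertices, so that the cliques containing any given edge have total weight $1$.

**Theorem 1.** *For every $d$-regular graph $G$ and every $r\ge1$,*

$$\frac1{\kappa\,\varphi(d)}\le C(G^{(r)})\le\frac1{\varphi(\kappa d)}. \tag{1}$$

*The upper bound is attained if $G$ has a fractional $\mathbf K_{t+1}$-decomposition for some $t$ with $t(t-1)\le\kappa d\le t(t+1)$.*

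**Corollary 1.**

1. *For all $N\ge2$ and $r\ge1$,*
$$C(\mathbf K_N^{(r)})=\max_{t\in[N-1]}\left(\frac{(2-2^{1-r})(N-1)}t+t-1\right)^{-1}.$$
2. *If $G$ is $d$-regular and edge-transitive, and has a clique on $n$ vertices with $n(n-1)\ge2d$, then $C(G^{(r)})=1/\varphi(\kappa d)$ for all $r$.*

*Proof.* In part 2, a minimizer $t$ satisfies $t(t-1)\le\kappa d<n(n-1)$, so $t+1\le n$. By edge-transitivity, every edge lies in the same positive number of $(t+1)$-cliques. Equal weights then give a fractional decomposition. Part 1 is the case $n=N$. ∎

**Remark 1.** For $r=1$, the two sides of (1) agree, so the rate of [1, Thm. 2] is optimal for regular edge-transitive graphs. (The value $2/\sqrt N$ printed in [1] for $\mathbf K_{N/2,N/2}$ is corrected to $1/\sqrt{2N}$ in [2].) For $r,d\ge2$, taking a minimizer $t\ge2$ of $\varphi(d)$ shows that $\varphi(\kappa d)<\kappa\varphi(d)$. The capacities in Corollary 1 then exceed every simple-graph rate divided by $\kappa$. The gain $\kappa\varphi(d)/\varphi(\kappa d)$ tends to $\sqrt\kappa$ as $d\to\infty$.

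The next two theorems show that the lower bound in (1) is also sharp.

**Theorem 2.** *Let $\rho(G)=|E|/\sum_vd_v\varphi(d_v)$. Every graph satisfies $C(G^{(r)})\ge\rho(G)/(1-2^{-r})$. If $G$ is triangle-free with maximum degree $\Delta$, then*

$$C(G^{(r)})\le\Big(1+\frac{\varphi(\Delta)}r\Big)\rho(G),$$

*and hence $C(G^{(r)})\to\rho(G)$ as $r\to\infty$.*

**Corollary 2.** *As $r\to\infty$, the capacity tends to $\frac{N-1}{4N-6}$ for the path $\mathbf P_N$, to $\frac1{\varphi(a)+\varphi(b)}$ for $\mathbf K_{a,b}$, and to $\frac1{2\varphi(d)}$ for every triangle-free $d$-regular graph.*

**Theorem 3.** *For the cycle with $N\ge4$ vertices and every $r\ge1$, we have $C(\mathbf C_N^{(r)})=1/(2\kappa)$.*

For a general graph, orient each edge as $u\to v$ with $d_u\le d_v$, breaking ties arbitrarily. Put

$$m_{uv}=\sqrt{\min\{d_v,rd_u\}},\qquad a_u=\sum_{v:\,u\to v}\sqrt{d_v},\qquad b_u=rd_u+\sum_{v:\,u\to v}m_{uv},$$

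and let $\Lambda=\sum_u\min\{a_u,b_u\}$.

**Theorem 4.** *For every graph $G$ and every $r\ge1$,*

$$\frac{|E|}{6\Lambda}\le C(G^{(r)})\le\frac{8|E|}{\Lambda}.$$

For example, the $r$-multigraph of the star on $N$ vertices has capacity $\Theta(1/\min\{r,\sqrt N\})$. We do not determine the exact capacity at finite $r\ge2$ in general, for instance on $\mathbf K_{3,3}$.

## V. Achievability Proofs

All schemes use the same queries to the two storing servers. We take $L$ divisible enough for all the cuts below.

Cut each message into $2^r$ equal segments, labeled by $y\in\{0,1\}^r$. For $x\in\{0,1\}^r$, let $W_f\langle x\rangle\in\mathbb F_q^L$ be the vector that agrees on segment $y$ with $\sum_i(x\oplus y)_iW_{f,i}$. Its segment $y=x$ is zero.

To retrieve $W_{e,j}$ with $e=uv$, the user draws $x$ uniformly. It sends $x$ to $u$, and sends to $v$ the vector $x'$ obtained by flipping bit $j$ of $x$. Both queries are uniform. No other server stores $W_{e,j}$, so local privacy holds whatever the other servers are asked. On every segment,

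$$W_e\langle x\rangle-W_e\langle x'\rangle=\pm W_{e,j}, \tag{2}$$

with a sign known to the user. Given $\theta$, all answers below have fixed lengths, and these lengths bound their entropies.

### A. The clique scheme of Theorem 1

The conditions of Definition 1 are linear with rational coefficients, so we may take the weights to be rational. On each edge $f$, cut every segment into pieces of relative sizes $\mu_S$, one for each clique $S\supseteq f$. Let $W_f\langle x\rangle_S$ collect the pieces labeled $S$. It has length $\mu_SL$.

On query $x$, server $u$ returns, for every clique $S\ni u$,

$$\sum_{w\in S\setminus\{u\}}W_{uw}\langle x\rangle_S, \tag{3}$$

omitting the zero segment. Counting the edges at $u$ gives $\sum_{S\ni u}\mu_S=d/t$. Thus $u$ and $v$ together send $2(1-2^{-r})dL/t=\kappa dL/t$ symbols.

For each clique $S\supseteq\{u,v\}$, each of its other $t-1$ servers $w$ sends

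$$W_{uw}\langle x\rangle_S-W_{vw}\langle x'\rangle_S. \tag{4}$$

These answers total $(t-1)L$ symbols. The user subtracts the sum (3) of $v$ from that of $u$, and then removes the terms (4). What remains is the piece $S$ of (2). These pieces make up the whole message, so the rate is at least $(\kappa d/t+t-1)^{-1}=1/\varphi(\kappa d)$.

### B. The lower bounds of Theorems 1 and 2

We use the $t$-sums of [1] in the following form. Let $F$ be a set of $n$ edges at $v$, and let $t\in[n]$. For each $f\in F$, let $P_f$ be a vector of length $\ell$ computable from $W_f$. Cut $P_f$ into equal pieces labeled by the $t$-subsets of $F$ that contain $f$. For each $t$-subset, server $v$ sends the sum of the $t$ pieces with that label. We call this answer a *block*. Its length is $n\ell/t$.

To recover $P_e$ for some $e\in F$, the user takes each sum involving $e$ and fetches its other $t-1$ pieces from the far endpoints of their edges. This costs $(t-1)\ell$ symbols. Since $G$ is simple, those endpoints do not store $W_e$.

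Now let every server $v$, on query $x$, return one block on all its edges. Take $t\le d_v$ to be a minimizer of $\varphi(d_v)$, and take $P_f$ to be $W_f\langle x\rangle$ without its zero segment. The user recovers both terms of (2) with $(1-2^{-r})(\varphi(d_u)+\varphi(d_v))L$ symbols. Hence

$$T\le(1-2^{-r})\sum_vd_v\varphi(d_v).$$

This is the lower bound of Theorem 2. For regular graphs it is the lower bound in (1).

### C. The lower bound of Theorem 4

Call an edge $u\to v$ *direct* if $b_u<a_u$ and $rd_u<d_v$, and *paired* otherwise. On query $x$, a server returns two parts, omitting any part whose edge set is empty.

First, server $v$ sends one block on its $n_v$ paired edges, with $P_f=W_f\langle x\rangle$ and $t=\min\{n_v,\lceil\sqrt{d_v}\rceil\}$. Messages on paired edges are decoded through (2). The block is downloaded for all $d_v$ edges at $v$, and its interference is fetched for $n_v$ of them. Its contribution to $T$ is at most

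$$d_vn_v/t+n_v(t-1)\le d_v+2n_v\sqrt{d_v}.$$

Second, server $u$ sends $r$ blocks on its $n_u'$ outgoing direct edges. Block $j$ has $P_f=W_{f,j}$ and $t=\min\{n'_u,\lceil\sqrt{rd_u}\rceil\}$. A message $W_{e,j}$ on such an edge is decoded from block $j$. The contribution to $T$ is at most

$$rd_un_u'/t+n'_u(t-1)\le rd_u+2n'_u\sqrt{rd_u}.$$

The terms $d_v$ sum to $2|E|$. Each paired edge $u\to v$ adds at most $4\sqrt{d_v}$, which we charge to $u$, together with the second part at $u$. If $a_u\le b_u$, the charge to $u$ is at most $4a_u$. Otherwise it is at most $rd_u+4\sum_{v:u\to v}m_{uv}\le4b_u$. Since $\Lambda\ge|E|$, we get $T\le2|E|+4\Lambda\le6\Lambda$.

## VI. Converse Proofs

From now on, entropies are divided by $L$, so each message has entropy $1$. We first state three lemmas, whose proofs are in the Appendix.

Let $X=(X_1,\dots,X_n)$ have independent finite coordinates, and let $A=g(X)$. Let $\Omega=(\Omega^1,\Omega^2,\dots)$ be independent copies of $X$, which we call *templates*. For each fixed value of $\Omega$, we define channels $X_i\to Z_i^s$ recursively. The output $Z_i^0$ is constant, and

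$$Z_i^s=\big(Z_i^{s-1},\ Z'_{<i},\ g(X'_{<i},X_i,\Omega^s_{>i})\big). \tag{5}$$

Here $(X'_l,Z'_l)$, for $l<i$, are fresh independent pairs, each with the law of $(X_l,Z_l^{s-1})$ under that value of $\Omega$. The channel to $Z_i^s$ depends only on the first $s$ templates.

**Lemma 1.**

(a) *For every $s$, $\ \sum_iI(X_i;Z_i^s\mid\Omega)\le sH(A)$.*

(b) *Fix $m\in[n]$. Let $Y_i$ be a function of $X_i$ for each $i\le m$, and let $P$ be a function of $X_m$. If $Y_m$ is determined by $(A,Y_{<m},P,X_{>m})$, then for every $k$,*

$$\sum_{i<m}H(Y_i)\ge\sum_{s=1}^kH(Y_m\mid P,Z_m^s,\Omega).$$

The second lemma is the recursion of [4], allowing incomplete decoding.

**Lemma 2.** *Let $W=(W_1,\dots,W_r)$ be a bundle. For each $j\in[r]$, let $\Gamma_j$ be independent of $W$, and let $U_j,V_j$ be conditionally independent given $(W,\Gamma_j)$. Suppose that, for each $J\subseteq[r]$, the quantities*

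$$\alpha(J)=I(W;U_j\mid W_J,\Gamma_j),\qquad\beta(J)=I(W;V_j\mid W_J,\Gamma_j)$$

*do not depend on $j$. Let $\delta=\frac1r\sum_jH(W_j\mid U_j,V_j,\Gamma_j)$. Then:*

(a) $\delta\ge1-(\alpha(\emptyset)+\beta(\emptyset))/\kappa$;

(b) $\delta\ge1-\alpha(\emptyset)/r-\beta(\emptyset)$;

(c) *if $\delta=0$, then $\alpha(\{j\})+\beta(\{j\})\ge2\kappa-2$ for every $j$.*

**Lemma 3.** *If real numbers $a,h,c$ satisfy $c\ge2ka-k(k+1)h$ for all integers $k\ge0$, then $xh+c\ge\varphi(x)a$ for every $x\ge1$.*

### A. Bounds for one edge

Fix a scheme. By privacy, the joint law of the query to $v$, its answer and the messages is the same for all indices stored at $v$. Write $(Q_v,A_v)$ for this query and answer, and let $h_v=H(A_v\mid Q_v)$. For $e=uv$, define

$$c_e=\frac1r\sum_j\sum_{w\notin e}H(A_w^{[e,j]}\mid\mathcal Q),\qquad c_{v,e}=\frac1r\sum_j\sum_{w\in\mathcal N(v)\setminus\{u\}}H(A_w^{[e,j]}\mid\mathcal Q).$$

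Then $c_e\ge c_{v,e}$. If $G$ is triangle-free, then $c_e\ge c_{u,e}+c_{v,e}$. Since conditioning reduces entropy,

$$T\ge\sum_vd_vh_v+\sum_ec_e. \tag{6}$$

Let $W_{vw}$ be a constant when $vw\notin E$. Given a query to $v$ and an order $\pi_v$ of $[N]\setminus\{v\}$, the answer of $v$ is a function $g_v$ of the ordered list $(W_{vw})_{w\ne v}$. Construction (5), with templates $\Omega_v$, gives channels $W_{vw}\to Z^s_{vw}$. We call these *the channels of server $v$*.

Take $\pi_v$ uniform, with $Q_v$, $\pi_v$, $\Omega_v$ and the messages independent, and put

$$z^s_{vw}=I(W_{vw};Z^s_{vw}\mid Q_v,\pi_v,\Omega_v).$$

Averaging Lemma 1(a) over the query and the order gives

$$\sum_wz^s_{vw}\le sh_v. \tag{7}$$

We also need the information about one bundle in one answer. For $e=uv$, let

$$\xi_{uv}(J)=I(W_e;A_u\mid W_{e,J},Q_u,W_{-e}),$$

$$\sigma_{uv,j}=\xi_{uv}(\emptyset)-\xi_{uv}(\{j\})=I(W_{e,j};A_u\mid Q_u,W_{-e}).$$

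Let $B_v$ consist of $\mathcal Q$ and all bundles not stored at $v$. It includes every bundle of $u$ except $W_e$. Together with the independence of the messages, this gives

$$H(W_{e,j}\mid A_u^{[e,j]},B_v)=1-\sigma_{uv,j},\qquad\sum_j\sigma_{uv,j}\le\xi_{uv}(\emptyset)\le h_u. \tag{8}$$

**Lemma 4.** *For every edge $e=uv$ and every integer $k\ge0$,*

$$c_e\ge2\sum_{s=1}^k\Big(1-\frac{z^s_{uv}+z^s_{vu}}\kappa\Big), \tag{9}$$

$$c_e\ge2\sum_{s=1}^k\Big(1-\frac{z^s_{uv}}r-z^s_{vu}\Big), \tag{10}$$

$$c_{v,e}\ge2\sum_{s=1}^k\Big(1-\frac{h_u}r-z^s_{vu}\Big). \tag{11}$$

*Proof.* Fix $\theta=(e,j)$.

*Step 1: a joint system.* Let $\pi$ be a uniform order of $([N]\setminus\{u,v\})\cup\{*\}$, independent of everything else, and let $m$ be the position of $*$. Replacing $*$ by $v$ gives an order $\pi_u$, and replacing it by $u$ gives an order $\pi_v$. Each of these is uniform. This coupling may depend on $e$, because $z^s_{uv}$ and $z^s_{vu}$ involve only the marginal laws.

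Condition on $\pi$, on $\mathcal Q$, and on the bundles $W_{\rm far}$ stored at neither $u$ nor $v$. Consider the independent variables

$$X_*=W_e,\qquad X_w=(W_{uw},W_{vw})\quad(w\notin e),$$

listed in the order $\pi$. We call $W_{uw}$ and $W_{vw}$ the $u$-part and the $v$-part of $X_w$. Both parts of $X_*$ are $W_e$. Apply (5) to $g=(g_u,g_v)$. The $u$-parts and $v$-parts of its templates $\Omega$ serve as $\Omega_u$ and $\Omega_v$.

Each answer $Y_w=A_w^{[\theta]}$, for $w\notin e$, is now a function of $X_w$. By decodability, Lemma 1(b) applies with $Y_*=W_\theta$ and $P$ constant. Each $w$ precedes $*$ with probability $1/2$. Averaging over the conditioning therefore gives

$$\frac12\sum_{w\notin e}H(A_w^{[\theta]}\mid\mathcal Q)\ge\sum_{s=1}^kH(W_\theta\mid Z_*^s,\Gamma),\qquad\Gamma=(\mathcal Q,W_{\rm far},\pi,\Omega). \tag{12}$$

*Step 2: the joint channel splits.* Fix $\Gamma$. We claim that, at every position $i\le m$, the coordinates of $Z_i^s$ can be regrouped as a pair $(U_i^s,V_i^s)$ with these properties:

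- $U_i^s$ is the output of the channel of server $u$ on the $u$-part of $X_i$;
- $V_i^s$ is the output of the channel of server $v$ on the $v$-part of $X_i$;
- the two outputs are independent given $X_i$.

This is trivial for $s=0$. Assume it for $s-1$. At a position $l<m$, the two parts of $X_l$ are independent. Hence the $u$-part together with $U_l^{s-1}$ is independent of the $v$-part together with $V_l^{s-1}$.

For $i\le m$, the fresh pairs in (5) all come from such positions. They thus split into two independent collections, each with the law that (5) prescribes for the corresponding server. Apart from $X_i$ and the fixed template, $g_u$ uses only the first collection and $g_v$ uses only the second. This proves the claim.

*Step 3: privacy.* We have $Z_*^s=(U_*^s,V_*^s)$, and $\Gamma$ is independent of $W_e$. The channel from $W_e$ to $U_*^s$ depends on $\Gamma$ only through $(Q_u^{[\theta]},\pi_u,\Omega_u)$. By privacy, the law of this triple does not depend on $j$. The same holds at $v$.

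Hence Lemma 2 applies for each $s$, with $\alpha(\emptyset)=z^s_{uv}$ and $\beta(\emptyset)=z^s_{vu}$. Averaging (12) over $j$ and using parts (a) and (b) of Lemma 2 gives (9) and (10).

*Step 4: one server.* Condition instead on $B_v$ and $\pi_v$. For $w\ne v$, the answer $A_w^{[\theta]}$ is a function of $W_{vw}$, and it is constant if $w\notin\mathcal N(v)$. Apply Lemma 1(b) to $g_v$, with $X_m=W_e$, $Y_m=W_\theta$, $P=A_u^{[\theta]}$, and the other answers as the $Y_i$. With $\Gamma'=(B_v,\pi_v,\Omega_v)$, averaging gives

$$\frac12\sum_{w\in\mathcal N(v)\setminus\{u\}}H(A_w^{[\theta]}\mid\mathcal Q)\ge\sum_{s=1}^kH(W_\theta\mid P,Z^s_{vu},\Gamma').$$

Since $P$ is a function of $(W_e,\Gamma')$, we have $I(W_\theta;Z^s_{vu}\mid P,\Gamma')\le I(W_e;Z^s_{vu}\mid\Gamma')=z^s_{vu}$. By (8), term $s$ on the right is therefore at least $1-\sigma_{uv,j}-z^s_{vu}$. Averaging over $j$ and using the second part of (8) gives (11). ∎

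### B. Converse for Theorem 1

Sum (9) over all edges and apply (7). For every $k\ge0$,

$$\sum_ec_e\ge2k|E|-k(k+1)\,\frac1\kappa\sum_vh_v.$$

Lemma 3 with $x=\kappa d$ gives $d\sum_vh_v+\sum_ec_e\ge\varphi(\kappa d)|E|$. By (6), $R\le1/\varphi(\kappa d)$. ∎

### C. Converse for Theorem 2

In any graph, fix $v$ and a set $F\subseteq\mathcal N(v)$. Sum (11) over $u\in F$, then apply (7) and Lemma 3 with $x=d_v$. This gives

$$d_vh_v+\sum_{u\in F}c_{v,uv}\ge\varphi(d_v)\sum_{u\in F}\Big(1-\frac{h_u}r\Big). \tag{13}$$

Take $F=\mathcal N(v)$ and sum over $v$. If $G$ is triangle-free, the left sides total at most $T$. Hence

$$T\ge\sum_vd_v\varphi(d_v)-\frac{\varphi(\Delta)}r\sum_ud_uh_u\ge\sum_vd_v\varphi(d_v)-\frac{\varphi(\Delta)}r\,T.$$

Rearranging proves the upper bound. ∎

### D. Converse for Theorem 3

Let $v$ have neighbors $u$ and $w$. Put $e=uv$, and let all answers refer to $\theta=(e,j)$. Given $B_v$, the answers of $u,v,w$ determine $W_\theta$, and $A_u$ is a function of $W_e$. By (8),

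$$\begin{aligned}1-\sigma_{uv,j}&\le I(W_e;A_v,A_w\mid A_u,B_v)\le I(W_e;A_v,A_w\mid B_v)\\&\le I(W_e;A_v\mid B_v)+H(A_w\mid\mathcal Q)\\&=h_v-\xi_{vw}(\emptyset)+H(A_w\mid\mathcal Q).\end{aligned}$$

The last step holds because $v$ stores only $W_e$ and $W_{vw}$. Average over $j$ and sum over all ordered adjacent pairs $(v,u)$. The cycle is triangle-free, so (6) and the definition of $\sigma_{uv,j}$ give

$$T\ge\sum_{uv\in E}\Big(2+\frac1r\sum_j\big[\xi_{uv}(\{j\})+\xi_{vu}(\{j\})\big]\Big).$$

Apply Lemma 2(c) with $U_j=A_u^{[e,j]}$, $V_j=A_v^{[e,j]}$ and $\Gamma_j=(\mathcal Q,W_{-e})$. Here $\delta=0$ by decodability, so each square bracket is at least $2\kappa-2$. Thus $T\ge2\kappa|E|$. Since $\varphi(2)=2$, this matches the lower bound in (1). ∎

### E. Converse for Theorem 4

Call $u$ *heavy* if $h_u\ge r/2$, and *light* otherwise. By (6),

$$\sum_{u\text{ heavy}}rd_u\le2T.$$

Next, apply (13) with $F$ the set of light $u$ such that $u\to v$, and sum over $v$. Each edge is used at most once, and $\varphi(d_v)\ge\sqrt{d_v}$. Hence

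$$\sum_{u\text{ light}}a_u\le2T.$$

Finally, apply (10) to each edge $u\to v$ with $k=\lfloor m_{uv}\rfloor\ge m_{uv}/2$. Using (7) and $\sum_{1\le s\le x}s\le x^2$,

$$\begin{aligned}\sum_ec_e&\ge\sum_{u\to v}m_{uv}-2\sum_vh_v\sum_{s\le\sqrt{d_v}}s-\frac2r\sum_uh_u\sum_{s\le\sqrt{rd_u}}s\\&\ge\sum_{u\to v}m_{uv}-4\sum_vd_vh_v.\end{aligned}$$

So $\sum_{u\to v}m_{uv}\le4T$. Bound $\min\{a_u,b_u\}$ by $a_u$ for light $u$ and by $b_u$ for heavy $u$. Adding the three estimates gives $\Lambda\le8T$. ∎

## References

[1] S. Meel, M. Nomeir and S. Ulukus, "Local private information retrieval: A new privacy perspective for graph-based replicated systems," arXiv:2605.10872, 2026.

[2] S. Meel, M. Nomeir and S. Ulukus, "Local private information retrieval for graph-based replicated systems," arXiv:2608.31150, 2026.

[3] B. Chor, E. Kushilevitz, O. Goldreich and M. Sudan, "Private information retrieval," *J. ACM*, 45(6), 1998.

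[4] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 63(7), 2017.

[5] N. Raviv, I. Tamo and E. Yaakobi, "Private information retrieval in graph-based replication systems," *IEEE Trans. Inf. Theory*, 66(6), 2020.

[6] K. Banawan and S. Ulukus, "Private information retrieval from non-replicated databases," *IEEE ISIT*, 2019.

[7] X. Kong, S. Meel, T. J. Maranzatto, I. Tamo and S. Ulukus, "New capacity bounds for PIR on graph and multigraph-based replicated storage," *IEEE Trans. Inf. Theory*, 72(1), 2026.

[8] G. Ge, H. Wang, Z. Xu and Y. Zhang, "Private information retrieval over graphs," arXiv:2509.26512, 2025.

[9] C. Tian, H. Sun and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," arXiv:1808.07536, 2018.

[10] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 44(4), 1998.

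[11] N. Prakash and M. N. Krishnan, "The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$," arXiv:1501.03983, 2015.

[12] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189, 2026.

## Appendix

### A. Proof of Lemma 1

Run the channels of different indices independently. Given $\Omega$, the pairs $(X_i,Z_i^s)$ are then independent over $i$. Write $Z^s=(Z_1^s,\dots,Z_n^s)$. We first show that, for every function $f$,

$$H(f(X_i)\mid Z_i^s,\Omega)=H(f(X_i)\mid A,X_{>i},Z^{s-1},\Omega). \tag{14}$$

Fix the first $s-1$ templates. For a fixed value $x_{>i}$, let

$$\eta(x_{>i})=H\big(f(X_i)\mid Z^{s-1}_{\le i},\,g(X_{\le i},x_{>i})\big).$$

By (5), the left side of (14) is the mean of $\eta(\Omega^s_{>i})$. The variables $X_{>i}$, $Z^{s-1}_{>i}$ and $\Omega^{\ge s}$ are jointly independent of $(X_{\le i},Z^{s-1}_{\le i})$, so the right side is the mean of $\eta(X_{>i})$. Since $\Omega^s$ and $X$ have the same law, (14) follows.

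(a) By (14) and the chain rule,

$$\begin{aligned}\sum_iH(X_i\mid Z_i^s,\Omega)&=H(X\mid A,Z^{s-1},\Omega)\\&\ge H(X\mid Z^{s-1},\Omega)-H(A)\\&=\sum_iH(X_i\mid Z_i^{s-1},\Omega)-H(A).\end{aligned}$$

Iterating down to $s=0$ gives the claim.

(b) Let $p_s=\sum_{i<m}H(Y_i\mid Z_i^s,\Omega)$ and $B=(A,P,X_{>m},Z^{s-1},\Omega)$. For $i<m$, the variables $Y_{i+1},\dots,Y_m$ and $P$ are functions of $X_{>i}$. Hence (14) gives

$$\begin{aligned}p_s&\le\sum_{i<m}H(Y_i\mid Y_{i+1},\dots,Y_m,B)=H(Y_{<m}\mid Y_m,B)\\&=H(Y_{<m}\mid B)-H(Y_m\mid B)\\&\le p_{s-1}-H(Y_m\mid B).\end{aligned}$$

The second line uses $H(Y_m\mid Y_{<m},B)=0$. Apply (14) at index $m$ to $(Y_m,P)$ and to $P$, and subtract. This gives $H(Y_m\mid B)=H(Y_m\mid P,Z_m^s,\Omega)$. Now sum over $s=1,\dots,k$, using $p_0=\sum_{i<m}H(Y_i)$ and $p_k\ge0$. ∎

### B. Proof of Lemma 2

Let $\delta_j=H(W_j\mid U_j,V_j,\Gamma_j)$ and $\gamma=\alpha+\beta$. For $j\notin J$, conditional independence and the chain rule give

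$$\begin{aligned}\gamma(J)&\ge I(W;U_j,V_j\mid W_J,\Gamma_j)\\&=I(W_j;U_j,V_j\mid W_J,\Gamma_j)+I(W;U_j,V_j\mid W_{J\cup\{j\}},\Gamma_j)\\&\ge1-\delta_j+\tfrac12\gamma(J\cup\{j\}).\end{aligned} \tag{15}$$

The last step holds because the second mutual information is at least each of $\alpha(J\cup\{j\})$ and $\beta(J\cup\{j\})$.

(a) Iterating (15) along an ordering $j_1,\dots,j_r$ gives $\gamma(\emptyset)\ge\sum_{i=1}^r2^{1-i}(1-\delta_{j_i})$. Averaging over all orderings gives $\gamma(\emptyset)\ge\kappa(1-\delta)$.

(b) By conditional independence,

$$1-\delta_j\le I(W_j;U_j\mid\Gamma_j)+I(W;V_j\mid U_j,\Gamma_j)\le I(W_j;U_j\mid\Gamma_j)+\beta(\emptyset).$$

Moreover, $I(W_j;U_j\mid\Gamma_j)=\alpha(\emptyset)-\alpha(\{j\})=I(W_j;U_1\mid\Gamma_1)$. Since the messages are independent, these terms sum over $j$ to at most $\alpha(\emptyset)$. Averaging over $j$ gives the claim.

(c) Iterate (15) from $J=\{j\}$ through the other $r-1$ indices. This gives $\gamma(\{j\})\ge\sum_{i=1}^{r-1}2^{1-i}=2\kappa-2$. ∎

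### C. Proof of Lemma 3

Choose $t$ with $t(t-1)\le x\le t(t+1)$, and let $\lambda=\frac{x-t(t-1)}{2t}\in[0,1]$. Add the inequalities for $k=t-1$ and $k=t$ with weights $1-\lambda$ and $\lambda$. The result is

$$c\ge2(t-1+\lambda)a-xh=\Big(\frac xt+t-1\Big)a-xh=\varphi(x)a-xh.\qquad∎$$
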